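# Two Slices vs One: Robust Tensor Decomposition at Full Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust tensor decomposition separates a tensor with CP structure from sparse corruptions of arbitrary magnitude. We ask how many slices are needed before the CP structure gives protection that a single matrix cannot. For Haar-random orthogonal components, the answer is two. We give a non-convex iterative method that recovers two $n\times n$ slices of rank $r$, up to an unavoidable multiple of the identity, from $\Omega(r/\log(en/r))$ adversarial corruptions in every row. It converges at a linear rate and needs no structure in the corruptions. Its tolerance grows with the rank, whereas the tolerance $O(n/r)$ in the standard guarantees for robust matrix PCA shrinks. At full rank, two slices correct a constant fraction of their entries, while one slice cannot correct a single symmetric pair. For well-conditioned non-orthogonal components at full rank, with the traces of the slices known, three slices suffice and two do not.

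## 1 Introduction

We study robust decomposition of tensors with very few slices. The input is an $n\times n\times m$ tensor with slices

$$T_t=L_t+S_t,\qquad L_t=V\operatorname{diag}(w_t)V^\top, \tag{1}$$

where $V\in\mathbb R^{n\times r}$ is shared and each $S_t$ is sparse. The tensor $L$ has CP rank at most $r$, and the goal is to separate it from $S$. Anandkumar, Jain, Shi and Niranjan [1] proposed (1) as a model for multi-task learning, with one slice per task.

For $m=1$ this is robust PCA. When the corrupted positions are adversarial, the standard guarantees allow $O(n/r)$ of them per row [14, 18].

The main point of [1] is that a tensor method can do better when the corruptions form blocks. For unstructured corruptions of a $\mu$-incoherent $n\times n\times n$ tensor, its analysis allows only $O(\sqrt n/(r\mu^3))$ per fiber. The authors took this as an indication that matrix methods are preferable in that case, although their experiments favored the tensor method.

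We therefore ask whether the slices in (1) can protect one another against unstructured corruptions, and how many slices this takes. The question is sharpest at $r=n$. Each slice on its own is then an arbitrary symmetric matrix, so all the redundancy lies in the relation between slices.

### 1.1 Summary of Results

**Proposed method:** If $V$ has orthonormal columns, the clean slices commute. Our method, commutator descent (CD), takes gradient steps on the squared norm of the commutator. A row-wise correction keeps the error approximately sparse. The iteration never estimates $V$.

**Guaranteed recovery:** Let $V$ be Haar-random, and let the weights be bounded and non-degenerate. CD recovers two slices from $\Omega(r/\log(en/r))$ corruptions per row (Theorem 1). The adversary may choose positions and values after seeing $L$. No eigenvalue gap is required, and recovery is stable under dense noise.

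**Non-orthogonal components:** At full rank, three slices tolerate a constant fraction of corruptions per row, given their traces (Theorem 2). The slice used for whitening may be corrupted as heavily as the other two.

**Superiority over matrix robust PCA:** Our tolerance exceeds $n/r$ once $r\gg\sqrt{n\log n}$. For $r=\Omega(n)$ it is $\Omega(n)$, which is the optimal order, against $O(1)$ for the matrix guarantees. In both theorems the number of slices is the smallest possible (Proposition 1).

**Overview of techniques:** If the current estimate has error $E$, its commutator has a part linear in $E$ and a part quadratic in $E$. The quadratic part is not negligible, since even a truncated block of corruptions can have spectral norm comparable to that of $L$. We show instead that the two parts are almost orthogonal, and that the linear part is bounded below. The negative gradient is then correlated with the direction to the truth.

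Both facts follow from an uncertainty principle that holds for all sparse matrices at once (Theorem 4). A direct union bound cannot prove it. At full rank there are $e^{\Omega(n^2)}$ supports, while a low-rank test matrix gives only $e^{-O(n)}$ concentration. We handle the large singular values of a sparse matrix by a matrix-valued Chevet inequality. What remains has small spectral norm, and concentrates well enough for a union bound.

### 1.2 Applications

**Multi-task learning:** In the linear Bayesian networks of [1], task $t$ has covariance (1), where $S_t$ is the noise covariance. With orthogonal loadings, this is the common principal components model [12] plus noise. Under our assumptions two tasks suffice, even with as many latent factors as observed variables. Each task may have its own unknown noise graph of linear degree.

**Blind source separation:** Second-order methods jointly diagonalize lagged covariance matrices, after whitening by the covariance at lag zero [3]. Theorem 2 allows all of these matrices to contain unknown errors between pairs of sensors.

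### 1.3 Related Work

**Robust matrix decomposition:** Deterministic supports are treated in [7, 14, 18, 23]. A constant fraction of errors can be corrected when their positions are random and the rank is well below $n$ [4]. Our row-wise trimming is adapted from [23]. Our convergence proof uses a regularity condition in the style of [5].

**Robust tensor decomposition:** Guarantees based on Tucker rank also weaken as the rank grows. For example, [10] allows a corrupted fraction of order $1/(\mu^2r_1r_2r_3\kappa)$ at multilinear rank $(r_1,r_2,r_3)$ and condition number $\kappa$. Recovery at full Tucker rank was observed experimentally in [11]. Fu et al. [13] study corruption of entire slices.

**Joint diagonalization and commutators:** Joint diagonalization [6, 15] is usually analyzed under small perturbations. The commutation equation for three slices is due to Strassen [20]. Commutators were used to identify a graph from its eigenspaces in [9]. The closest algorithmic idea is that of Rey, Tenorio and Marques [19]. They combine a commutator penalty with a sparsity penalty to denoise a graph, and prove convergence to a stationary point. We prove recovery of the ground truth.

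**Uncertainty principles:** Haar matrices satisfy uncertainty principles for sparse vectors [2]. Kronecker sketches of a fixed matrix with sparse rows and columns are studied in [8]. Theorem 4 can be viewed as a low-order form of asymptotic freeness [22], in which the sparse matrices may depend on the random rotation.

## 2 Proposed Algorithm

**Notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $n\times n$ matrices, let

$$[A,B]=AB-BA,\qquad \tau(A)=\operatorname{tr}(A)/n,\qquad \bar A=A-\tau(A)I.$$

Put $p=r/n$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute except in Theorem 2 and its proof.

**Tensor preliminaries:** We identify a tensor with its tuple of slices. Its rows are the rows of all its slices, and inner products are entrywise. Define

$$\ell(E)=\sum_{\text{rows }e\text{ of }E}\|e\|_1^2,\qquad |E|_s^2=\|E\|_F^2+\frac2s\,\ell(E).$$

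Thus $|E|_s$ is comparable to $\|E\|_F$ when the rows of $E$ are $s$-sparse. Given an integer $q$, let $Y^\circ$ be obtained from $Y$ by zeroing the $q$ entries of largest magnitude in each row. Let $\Pi_{\mathcal C}$ denote Euclidean projection onto a closed convex set $\mathcal C$.

**CD method:** Let $\mathcal C$ be the set of pairs of symmetric traceless matrices of spectral norm at most $2$. For $X\in\mathcal C$, put

$$R=[X_1,X_2],\qquad \Phi(X)=\tfrac12\|R\|_F^2,\qquad \nabla\Phi(X)=\big([R,X_2],\,[X_1,R]\big).$$

> **Algorithm 1: CD$(T,q,\eta)$**
>
> 1. Set $X^{(0)}=\Pi_{\mathcal C}(T^\circ)$.
> 2. For $j=0,1,\dots$, set $X^{(j+1)}=\mathrm{Step}\big(X^{(j)},\,\eta\nabla\Phi(X^{(j)})\big)$.

> **Procedure 1: Step$(X,D)$**
>
> 1. Form $\Theta$ by replacing each row $y$ of $X-T$ with $\|y^\circ\|_1\operatorname{sgn}(y)$.
> 2. Return $\Pi_{\mathcal C}\big(X-D-\Theta/(4n)\big)$.

**Computational complexity:** To project a slice, we symmetrize it, shift its eigenvalues and clip them to $[-2,2]$, choosing the shift so that the trace is zero. Counting an eigendecomposition as $O(n^3)$ operations, one iteration costs $O(n^3)$. By Theorem 1, accuracy $\delta$ takes $O((n/q)\log(r/\delta))$ iterations. For $q=\Omega(n)$, the total cost is $O(n^3\log(n/\delta))$.

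## 3 Theoretical Guarantees

We allow additional dense noise, so that $T=L+S+Z$. We assume the following.

**(L)** For $t=1,2$, we have $L_t=U\operatorname{diag}(w_t)U^\top$, where $U$ consists of $r$ columns of a Haar orthogonal matrix. The weights are fixed, with $\|w_t\|_\infty\le1$. For some $\nu\in(0,1]$,

$$\|\alpha_1\bar L_1+\alpha_2\bar L_2\|_F^2\ge\nu r\|\alpha\|^2\qquad\text{for all }\alpha\in\mathbb R^2.$$

The last condition depends only on the weights, and says that the second slice adds information to the first. Independent uniform weights in $[0,1]$ satisfy it with constant $\nu$, with high probability.

**(S)** Each row of each $S_t$ has at most $q-1$ non-zero off-diagonal entries, where $1\le q\le n$. The diagonal is arbitrary.

At full rank, a multiple of the identity can be moved between $L_t$ and $S_t$. Our target is therefore $\bar L=(\bar L_1,\bar L_2)$.

**Theorem 1 (Recovery from two slices).** *Assume (L) and*

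$$q\log(en/q)\le c\nu^{10}r.$$

*With probability at least $1-Ce^{-c\nu^6r}$ over $U$, the following holds for every $S$ satisfying (S) and every $Z$ with $(n/q)\|Z\|_F^2\le c\nu^4r$. The iterates of Algorithm 1 with $\eta=8q/(\nu r)$ satisfy*

$$\|X^{(j)}-\bar L\|_F^2\le\Big(1-\frac{6q}{n}\Big)^j r+\frac nq\|Z\|_F^2 .$$

When $Z=0$, the limit is exactly $\bar L$, which determines every off-diagonal entry of $S$. If the pairs $(w_1(i),w_2(i))$ are distinct and non-zero, it also gives the columns of $U$, up to sign, as joint eigenvectors.

**Extending to non-orthogonal components:** We now take three slices and assume the following.

**(L′)** For $t=0,1,2$, we have $L_t=V\operatorname{diag}(w_t)V^\top$ with $V=UV_0$. Here $U$ is Haar orthogonal, while the weights and the invertible matrix $V_0$ are fixed. Moreover $\nu I\preceq L_0\preceq I$, $\|L_t\|\le1$, and

$$\Big\|\sum_t\alpha_tL_t\Big\|_F^2\ge\nu n\|\alpha\|^2\qquad\text{for all }\alpha\in\mathbb R^3.$$

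This model includes orthogonal components, so the identity ambiguity can occur here too. We remove it by assuming that the traces of the $L_t$ are known. This holds, for example, if the diagonals are uncorrupted.

**Theorem 2 (Recovery from three non-orthogonal slices).** *For each $\nu$ there are $c,C>0$ with the following property. Assume (L′), and let $q=\lfloor cn\rfloor$. With probability at least $1-Ce^{-cn}$, for every $S$ satisfying (S) and every $Z$ with $\|Z\|_F\le c\sqrt n$, the variant of CD in Appendix C, given $T$ and the traces of the $L_t$, satisfies*

$$\|X^{(j)}-L\|_F^2\le C(1-c)^jn+C\|Z\|_F^2 .$$

*Each iteration costs $O(n^3)$.*

**Comparison with matrix methods:** Neither theorem can use fewer slices, and neither holds under incoherence alone. A short proof is in Appendix B.1.

**Proposition 1 (Necessity of the assumptions).** *Let $r=n$.*

1. *With one slice in (L), or two slices in (L′), exact recovery can be made impossible by corrupting a single symmetric pair of entries. This holds for a constant $\nu$ and with known traces.*
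2. *If $U$ is the Walsh–Hadamard matrix, one corruption per row of one slice makes $\bar L$ unidentifiable, for any number of slices.*

Below full rank there is evidence of a computational separation. Consider the single slice $\Gamma\Gamma^\top+vv^\top$, where $\Gamma$ is $n\times r$ with independent $\mathcal N(0,1/n)$ entries and $v$ is a normalized Bernoulli–Gaussian vector with about $q$ non-zeros. It can be formed from an instance of the planted sparse vector problem. Low-degree lower bounds suggest that finding $v$ is hard when $rq\gg n^{3/2}$ [16]. Theorem 1 reaches this range for $r\gg n^{3/4}$, up to logarithmic factors.

**Dependence on the rank:** If $r<n$, some $(r+1)$-sparse vector $v$ is orthogonal to the columns of $U$. Adding multiples of $vv^\top$ to the slices preserves commutation. So commutation alone cannot detect more than $O(r)$ corruptions per row, and Theorem 1 attains this limit up to the factor $\log(en/r)$.

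### 3.1 Analysis of Procedure 1

The following lemma is deterministic and serves both theorems.

**Lemma 3.** *Let $\mathcal C$ be a closed convex set containing an $n\times n\times m$ tensor $L$. Let $T=L+S+Z$, where every row of $S$ is $q$-sparse, and put $s=32q$.*

1. *If any $2q$ entries in a row of $L$ have Euclidean norm at most $h$, then*
$$\|\Pi_{\mathcal C}(T^\circ)-L\|_F\le2h\sqrt{mn}+2\|Z\|_F.$$
2. *If $E=X-L$ and*
$$\langle D,E\rangle\ge\|D\|_F^2+\frac{8q}{n}\Big(\|E\|_F^2-\frac14|E|_s^2\Big), \tag{2}$$
*then*
$$\|\mathrm{Step}(X,D)-L\|_F^2\le(1-6q/n)\|E\|_F^2+6\|Z\|_F^2.$$

*Proof.* Projection cannot increase the distance to $L$, so we may ignore it.

For part 1, write a row of $T$ as $x=l+\sigma+z$. Let $\Omega$ be a set of size $q$ containing the support of $\sigma$, and let $\Omega'$ be the set of deleted positions. By the choice of $\Omega'$,

$$\|x_{\Omega\setminus\Omega'}\|\le\|x_{\Omega'\setminus\Omega}\|\le h+\|z\|.$$

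Since $x^\circ-l=-l_{\Omega\cup\Omega'}+x_{\Omega\setminus\Omega'}+z_{(\Omega\cup\Omega')^c}$, its norm is at most $2h+2\|z\|$. Combining the $mn$ rows proves part 1.

For part 2, write a row of $X-T$ as $y=e-\sigma-z$. Put

$$\theta=\|y^\circ\|_1,\qquad a=\|e\|_1,\qquad b=2\sqrt q\,\|e\|+2\|z\|_1.$$

Outside the support of $\sigma$ we have $y=e-z$. Hence

$$a-\sqrt{2q}\,\|e\|-\|z\|_1\le\theta\le a+\|z\|_1,\qquad \langle\operatorname{sgn}y,e\rangle\ge a-b.$$

In particular $|\theta-a|\le b$, so $\theta a\ge(\theta^2+a^2-b^2)/2$. Also $\theta b\le\theta^2/4+b^2$. Therefore

$$\theta\langle\operatorname{sgn}y,e\rangle\ge\tfrac12a^2+\tfrac14\theta^2-\tfrac32b^2.$$

Use $b^2\le8q\|e\|^2+8n\|z\|^2$ and sum over the rows:

$$\langle\Theta,E\rangle\ge\tfrac12\ell(E)+\tfrac1{4n}\|\Theta\|_F^2-12q\|E\|_F^2-12n\|Z\|_F^2.$$

Condition (2) reads $\langle D,E\rangle\ge\|D\|_F^2+\frac{6q}n\|E\|_F^2-\frac1{8n}\ell(E)$. Substituting both bounds into

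$$\Big\|E-D-\frac{\Theta}{4n}\Big\|_F^2\le\|E\|_F^2-2\langle D,E\rangle-\frac{\langle\Theta,E\rangle}{2n}+2\|D\|_F^2+\frac{\|\Theta\|_F^2}{8n^2}$$

proves part 2. ∎

We verify (2) using the next theorem, which is proved in Appendix A.

**Theorem 4 (Uncertainty principle for sparse matrices).** *Fix $M,M'\in\mathbb R^{r\times r}$ of spectral norm at most $1$. With $U$ as in (L), put*

$$N=\overline{UMU^\top},\qquad N'=\overline{UM'U^\top}.$$

*Let $0<\epsilon\le1$, and let the integer $1\le s\le n$ satisfy $s\log(en/s)\le c\epsilon^{10}r$. With probability at least $1-Ce^{-\epsilon^6r}$, both of the following hold.*

1. *For all $s$-sparse unit vectors $x,y$, we have $|x^\top Ny|\le C\epsilon^3p$.*
2. *For all symmetric traceless matrices $E,F$, and all $H$ with $\|H\|\le1$ and $\|H\|_F\le\epsilon^2\sqrt r$,*
$$|\operatorname{tr}(NEF)|+|\operatorname{tr}(NEHF)|+|\operatorname{tr}(NEN'F)|\le C\epsilon p\,|E|_s|F|_s .$$

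## 4 Conclusion

For randomly oriented components, the advantage of tensors over matrices needs neither block-structured corruptions nor many slices. At full rank it appears with the second slice for orthogonal components, and with the third for well-conditioned components. Our results are theoretical, and we have not optimized the constants.

Two questions remain open here: (1) whether two slices can efficiently correct a constant fraction of errors when $\sqrt n\ll r\ll n$, using low rank together with commutation, and (2) whether Theorem 2 extends below full rank.

## Appendix A. Bounds for sparse matrices

We use the Sudakov–Fernique inequality, Gaussian concentration and the following two standard facts. A Gaussian matrix here has independent standard normal entries. For a matrix $A$ with $n$ rows, define

$$\|A\|_{\rm sp}=\max\{\|A^\top x\|:\ x\text{ is an }s\text{-sparse unit vector}\}.$$

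**(F1)** If $G$ is an $n\times d$ Gaussian matrix and $J$ is fixed, then

$$\mathbb E\|GJ\|_{\rm sp}\le\|J\|_F+C\sqrt{s\log(en/s)}\,\|J\|.$$

This is the Chevet–Gordon inequality combined with the Gaussian width of the sparse vectors [21].

**(F2)** Under Haar measure on $SO(n)$, a function that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $u$ with probability at most $2e^{-cnu^2}$. The same bound holds for the probability of lying at distance more than $u$ from a set of measure at least $1/2$ [17].

The events in Theorem 4 and Lemma 6 are invariant under changing the sign of a row of $U$. When applying (F2), we may therefore take $U$ to be $r$ columns of a Haar element of $SO(n)$.

**Lemma 5 (Matrix-valued Chevet inequality).** *For $i=1,2$, let $\mathcal Y_i\subset\mathbb R^{n_i\times k}$ be compact and invariant under right multiplication by orthogonal matrices. Put*

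$$\rho_i=\max_{Y\in\mathcal Y_i}\|Y\|_F,\qquad \omega_i=\mathbb E\max_{Y\in\mathcal Y_i}\|\Gamma_i^\top Y\|_F,$$

*where the $\Gamma_i$ are independent $n_i\times k$ Gaussian matrices. For an $n_1\times n_2$ Gaussian matrix $G$,*

$$\mathbb E\max_{Y_i\in\mathcal Y_i}\langle G,Y_1Y_2^\top\rangle\le C\big(\omega_1\rho_2+\rho_1\omega_2+\sqrt k\,\rho_1\rho_2\big).$$

*Proof.* Rescale so that $\rho_1=\rho_2=1$. A common right rotation preserves $Y_1Y_2^\top$, so we may assume that $Y_1^\top Y_1+Y_2^\top Y_2$ is diagonal. Round its diagonal entries up to positive multiples of $1/k$, and call the result $\Lambda^2$. Then $\|\Lambda\|_F^2\le3$, and there are at most $\binom{3k}{k}\le8^k$ possibilities for $\Lambda$.

Fix $\Lambda$, and consider the pairs with $Y_i^\top Y_i\preceq\Lambda^2$ for both $i$. Any two such pairs satisfy

$$\|Y_1Y_2^\top-Y_1'Y_2'^\top\|_F\le\|(Y_1-Y_1')\Lambda\|_F+\|(Y_2-Y_2')\Lambda\|_F.$$

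By Sudakov–Fernique, the expected maximum over these pairs is at most

$$\sqrt2\;\mathbb E\max\big(\langle\Gamma_1,Y_1\Lambda\rangle+\langle\Gamma_2,Y_2\Lambda\rangle\big)\le\sqrt6\,(\omega_1+\omega_2).$$

For each $\Lambda$, the maximum is a $1$-Lipschitz function of $G$. Maximizing also over $\Lambda$ therefore adds at most $\sqrt{2k\log8}$ to the expectation. ∎

Let $\Sigma$ be the set of $n\times n$ matrices with at most $s$ non-zeros in each row and column. Define

$$\mathcal Y=\{EB:\ E\in\Sigma,\ \|E\|_F\le1,\ B\in\mathbb R^{n\times k},\ \|B\|\le1\},\qquad \|A\|_{(k)}=\max_{Y,Y'\in\mathcal Y}\langle A,YY'^\top\rangle .$$

This seminorm is invariant under transposition. It bounds $|\operatorname{tr}(AEHF)|$ whenever $E,F\in\Sigma$ have unit Frobenius norm, $\|H\|\le1$ and $\operatorname{rank}H\le k$. In particular, it bounds $|x^\top Ay|$ for $s$-sparse unit vectors. Since matrices in $\Sigma$ have sparse columns,

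$$\|A^\top Y\|_F\le\|A\|_{\rm sp}\qquad(Y\in\mathcal Y). \tag{3}$$

**Lemma 6 (Low-rank bounds).** *Let $N$ be as in Theorem 4, and let $s\log(en/s)\le k\le r$. With probability at least $1-2e^{-k}$,*

$$\|U\|_{\rm sp}\le C\sqrt p,\qquad \|N\|_{(k)}\le C\sqrt{kr}/n.$$

*Proof.* **Step 1: Gaussian matrices.** Let $G,G'$ be independent $n\times d$ Gaussian matrices with $d\le r$. Condition on $G'$, and apply Lemma 5 to $\mathcal Y_1=\mathcal Y$ and $\mathcal Y_2=G'^\top\mathcal Y$. By (3) and (F1),

$$\rho_1\le1,\qquad \omega_1\le C\sqrt k,\qquad \mathbb E\rho_2\le C\sqrt r,\qquad \mathbb E\omega_2\le\mathbb E\|G'\Gamma_2\|_{\rm sp}\le C\sqrt{kr}.$$

Hence $\mathbb E\|GG'^\top\|_{(k)}\le C\sqrt{kr}$.

The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent and Gaussian, and $GG^\top-G'G'^\top=G_+G_-^\top+G_-G_+^\top$. Jensen's inequality then gives $\mathbb E\|GG^\top-dI\|_{(k)}\le C\sqrt{kr}$.

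**Step 2: Haar matrices, in expectation.** We claim that $\mathbb E\|N\|_{(k)}\le C\sqrt{kr}/n$. The left side is a seminorm in $M$, invariant under orthogonal conjugation. So we may treat symmetric and skew-symmetric $M$ separately.

For symmetric $M$, diagonalization and convexity reduce the claim to diagonal matrices with entries $\pm1$. Then $N$ is a difference of two centered projections. Each has the law of $\bar P$, where $P$ projects onto the range of $G$, for some $d\le r$. Since $\mathbb E[GG^\top-dI\mid P]=n\bar P$, the claim follows from Step 1 and Jensen's inequality.

For skew-symmetric $M$, the real normal form and convexity reduce the claim to $N=U_1U_2^\top-U_2U_1^\top$. Here $U_1,U_2$ are disjoint groups of $d=\lfloor r/2\rfloor$ columns of $U$. Realize $U_1$ as the orthonormal polar factor of $G$, and $U_2$ as that of $(I-U_1U_1^\top)G'$. Rotational invariance gives

$$\mathbb E[GG'^\top\mid U_1,U_2]=\alpha_n\alpha_{n-d}\,U_1U_2^\top,$$

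where $\alpha_h$ is the expected average singular value of an $h\times d$ Gaussian matrix $G_0$. The singular values of $G_0$ sum to at least $\|G_0\|_F^2/\|G_0\|$, so $\alpha_h\ge c\sqrt h$ for $h\ge d$. Thus $\alpha_n\alpha_{n-d}\ge cn$, and Jensen's inequality again proves the claim.

Taking $M=I$ also gives $\mathbb E\|U\|_{\rm sp}^2\le p+C\sqrt{kr}/n\le Cp$.

**Step 3: Concentration.** By Markov's inequality, both bounds in the lemma hold on a set of measure at least $1/2$. By (F2), with probability at least $1-2e^{-k}$ there is a $\tilde U$ in this set with $\|U-\tilde U\|_F\le C\sqrt{k/n}$. Then $\|U\|_{\rm sp}\le C\sqrt p$. By (3),

$$\|UMU^\top-\tilde UM\tilde U^\top\|_{(k)}\le\big(\|U\|_{\rm sp}+\|\tilde U\|_{\rm sp}\big)\|U-\tilde U\|\le C\sqrt{kr}/n.$$

The centering term does not depend on $U$, so the lemma follows. ∎

**Proof of Theorem 4.** The hypothesis implies $n\ge\epsilon^{10}r\ge1/c$, so $n$ is large and $1/n\le\epsilon$. Apply Lemma 6 with both $k=\lceil\epsilon^6r\rceil$ and $k=\lceil\epsilon^2r\rceil$. The first choice proves part 1.

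For part 2, we first take $E,F\in\Sigma$ of unit Frobenius norm, not necessarily symmetric or traceless. Then $\|U^\top E\|_F$ and $\|EU\|_F$ are at most $C\sqrt p$, and likewise for $F$.

*First trace.* We have $\operatorname{tr}(NEF)=\sum_aF_{a,:}\,N\,E_{:,a}$. Part 1 and Cauchy–Schwarz bound its absolute value by $C\epsilon^3p$.

*Second trace.* Write $H=H_1+H_2$, where $H_1$ keeps the top $k=\lceil\epsilon^2r\rceil$ singular values. Then $\|H_2\|\le\|H\|_F/\sqrt k\le\epsilon$. Since $|\tau(UMU^\top)|\le p$,

$$|\operatorname{tr}(NEHF)|\le\|N\|_{(k)}+\|H_2\|\big(\|U^\top E\|_F\|FU\|_F+p\big)\le C\epsilon p. \tag{4}$$

*Third trace.* By rotational invariance, for $n\ge5$,

$$\mathbb E[N_{ab}N'_{cd}]=\kappa_1\delta_{ad}\delta_{bc}+\kappa_2\delta_{ac}\delta_{bd}+\kappa_3\delta_{ab}\delta_{cd}.$$

The three contractions of this identity are $\operatorname{tr}(NN')$, $\langle N,N'\rangle$ and $0$, each at most $r$ in absolute value. They equal $n^2\kappa_i+n\sum_{j\ne i}\kappa_j$ for $i=1,2,3$. Hence $|\kappa_i|\le Cp/n$. Define the bilinear form

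$$b(E,F)=\operatorname{tr}(NEN'F)-\kappa_1\operatorname{tr}E\operatorname{tr}F.$$

Let $E^\flat,F^\flat$ be obtained by capping the singular values of $E,F$ at $\beta=\epsilon^{-2}n^{-1/2}$. Then $E^\flat=E(I-J)$ and $F^\flat=(I-J')F$, where

$$0\preceq J,J'\preceq I,\qquad J^2\preceq E^\top E/\beta^2,\qquad J'^2\preceq FF^\top/\beta^2.$$

Consequently

$$EN'F-E^\flat N'F^\flat=EHF,\qquad H=JN'+(I-J)N'J'.$$

Here $\|H\|\le4$ and

$$\|H\|_F\le\big(\|EN'\|_F+\|N'F\|_F\big)/\beta\le C\epsilon^2\sqrt r,$$

so (4) applies to $H/C$. Also $|\operatorname{tr}(E-E^\flat)|\le\|J\|_F\le\epsilon^2\sqrt n$, and likewise for $F$. The traces of $E,F,E^\flat,F^\flat$ are at most $\sqrt n$ in absolute value. Therefore

$$|b(E,F)-b(E^\flat,F^\flat)|\le C\epsilon p. \tag{5}$$

For fixed $E,F$, the variable $b(E^\flat,F^\flat)$ has mean $O(p/n)$. It is $4\beta^2\sqrt r$-Lipschitz in $U$, because $N$ and $N'$ are $2$-Lipschitz and have Frobenius norm at most $\sqrt r$. By (F2),

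$$\Pr\big(|b(E^\flat,F^\flat)|>C\epsilon p\big)\le2\exp(-c'\epsilon^{10}rn) \tag{6}$$

for an absolute constant $c'>0$.

There are at most $(en/s)^{sn}$ support patterns in $\Sigma$. For each, choose a $1/4$-net of its unit sphere with at most $9^{sn}$ points. Our hypothesis on $s$ allows a union bound in (6) over all pairs of net points, with failure probability at most $2e^{-\epsilon^6r}$. By (5), $|b|\le C\epsilon p$ on these pairs. The norm of a bilinear form is at most twice its maximum on a pair of $1/4$-nets. So $|b(E,F)|\le C\epsilon p$ for all unit $E,F\in\Sigma$.

*Removing exact sparsity.* We use a sampling argument in the style of Maurey. Let $E$ be any symmetric matrix, with rows $e_a$. Set $\pi_{ab}=0$ if $E_{ab}=0$, and otherwise

$$\pi_{ab}=\min\Big\{1,\ \frac{s|E_{ab}|}{\max(\|e_a\|_1,\|e_b\|_1)}\Big\}.$$

All row and column sums of $\pi$ are at most $s$. The incidence matrix of a bipartite graph is totally unimodular, so $\pi$ is the mean of a random $0$–$1$ matrix $\xi\in\Sigma$. Put $\tilde E_{ab}=\xi_{ab}E_{ab}/\pi_{ab}$, with $0/0=0$. Then $\tilde E\in\Sigma$, $\mathbb E\tilde E=E$, and

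$$\mathbb E\|\tilde E\|_F^2\le\sum_{a,b}\Big(E_{ab}^2+\frac{|E_{ab}|(\|e_a\|_1+\|e_b\|_1)}s\Big)=|E|_s^2.$$

Construct $\tilde F$ independently, and average the three bilinear bounds over $\tilde E$ and $\tilde F$. For traceless $E$ we have $b(E,F)=\operatorname{tr}(NEN'F)$, which completes part 2. ∎

## Appendix B. Proof of Theorem 1

Set $s=32q$ and $\epsilon=c_0\nu$, where $c_0$ is a small absolute constant. The constant $c$ in the theorem is chosen after $c_0$.

Apply Theorem 4 to all $N,N'\in\{\bar L_1,\bar L_2\}$, and to the centered versions of the matrices $\bar L_t\bar L_{t'}/3$. The latter also have the form required there. We work on the intersection of these events.

**The gradient condition.** Let $X\in\mathcal C$ and $E=X-\bar L$, and suppose that

$$\|E\|_F\le\epsilon^2\sqrt r. \tag{7}$$

The slices $E_t$ are symmetric and traceless, with $\|E_t\|\le4$. Since $\bar L_1$ and $\bar L_2$ commute, $R=R_1+R_2$, where

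$$R_1=K-K^\top,\qquad K=\bar L_1E_2-\bar L_2E_1,\qquad R_2=[E_1,E_2].$$

The parts $R_1$ and $R_2$ have degrees one and two in $E$. Thus

$$\langle\nabla\Phi,E\rangle=\langle R,R_1+2R_2\rangle=\tfrac12\|R\|_F^2+\tfrac12\|R_1\|_F^2+2\langle R_1,R_2\rangle+\tfrac32\|R_2\|_F^2.$$

Also $\frac12\|R_1\|_F^2=\|K\|_F^2-\operatorname{tr}(K^2)$. We now use the three trace bounds of Theorem 4 in turn.

Put $\tau_{tt'}=\tau(\bar L_t\bar L_{t'})$. By (L), this $2\times2$ matrix is at least $\nu pI$. The first trace bound gives

$$\|K\|_F^2\ge\tau_{11}\|E_2\|_F^2-2\tau_{12}\langle E_1,E_2\rangle+\tau_{22}\|E_1\|_F^2-C\epsilon p|E|_s^2\ge\nu p\|E\|_F^2-C\epsilon p|E|_s^2.$$

Next, $\langle R_1,R_2\rangle$ is a signed sum of eight terms $\operatorname{tr}(\bar L_tE_iE_jE_k)$. By (7), the second trace bound applies with $H=E_j/4$. It gives $|\langle R_1,R_2\rangle|\le C\epsilon p|E|_s^2$.

Finally, $\operatorname{tr}(K^2)$ is a signed sum of four terms $\operatorname{tr}(\bar L_tE_i\bar L_{t'}E_j)$. The third trace bound gives $|\operatorname{tr}(K^2)|\le C\epsilon p|E|_s^2$.

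For small $c_0$, these estimates imply

$$\langle\nabla\Phi,E\rangle\ge\tfrac12\|R\|_F^2+\nu p\big(\|E\|_F^2-\tfrac14|E|_s^2\big).$$

Since $\|X_t\|\le2$, we have $\|\nabla\Phi\|_F^2\le32\|R\|_F^2$. Moreover $\eta\le1/64$ and $\eta\nu p=8q/n$. Hence $D=\eta\nabla\Phi$ satisfies (2).

**Induction.** Write $T_t=\bar L_t+(S_t+\tau(L_t)I)+Z_t$. The middle term has $q$-sparse rows and $\bar L\in\mathcal C$, so Lemma 3 applies to $\bar L$.

By part 1 of Theorem 4, we may take $h=C\epsilon^3p$ in that lemma. This gives

$$\|X^{(0)}-\bar L\|_F\le C\epsilon^3\sqrt r+2\|Z\|_F\le\epsilon^2\sqrt r,$$

so (7) holds initially. Whenever it holds at step $j$,

$$\|X^{(j+1)}-\bar L\|_F^2\le(1-6q/n)\|X^{(j)}-\bar L\|_F^2+6\|Z\|_F^2.$$

Since $(n/q)\|Z\|_F^2\le\epsilon^4r$, this recurrence preserves (7). Iterating it proves the theorem. ∎

### B.1 Short proof of Proposition 1

Let $J,J'$ be independent GOE matrices with off-diagonal variance $1/n$. For one slice, take $L_1=J/3$. For two slices, add $L_0=I/2+J'/12$.

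With probability tending to one, the norm and non-degeneracy conditions hold with a constant $\nu$. A symmetric matrix is orthogonally diagonalizable. It is also simultaneously diagonalizable by congruence with any positive definite matrix. Conjugation by an independent Haar matrix preserves both laws. So, on this event, both are mixtures of instances of the respective models.

The adversary sets entries $(1,2)$ and $(2,1)$ of $L_1$ to zero. The erased value is a Gaussian independent of all the observations and of the traces. Any estimator therefore recovers it with probability zero. This proves part 1.

For part 2, index the coordinates by $\mathbb F_2^{\log_2n}$, and let $P$ be the permutation matrix of a non-zero translation. It is symmetric, has zero diagonal and is diagonalized by the Walsh–Hadamard matrix. Thus $L_1$ and $L_1+\delta P$ have the same components and trace, and differ in one entry per row. ∎

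## Appendix C. Proof of Theorem 2

Constants in this appendix may depend on $\nu$. We choose a small $\epsilon$ depending on $\nu$, and then choose the constant $c$ of the theorem.

**The algorithm.** Let $\hat X$ be the projection of $T^\circ$ onto the symmetric triples with $\nu I\preceq X_0\preceq I$ and $\|X_t\|\le1$. For $t=1,2$, put $c_t=\tau(\hat X_t\hat X_0^{-1})$ and replace $T_t$ by $T_t-c_tT_0$.

Make the same change to $L$, $S$ and $Z$, and replace $q$ by $2q$. Since $|c_t|\le1/\nu$, this change and its inverse have bounded norm. We undo it on output.

Let $\mathcal C$ consist of the symmetric triples with

$$\operatorname{tr}X_t=\operatorname{tr}L_t,\qquad \nu I\preceq X_0\preceq I,\qquad \|X_t\|\le2/\nu.$$

Define

$$R=X_1X_0^{-1}X_2-X_2X_0^{-1}X_1,\qquad \Phi=\tfrac12\|R\|_F^2,\qquad g=(\gamma\nabla_0\Phi,\nabla_1\Phi,\nabla_2\Phi).$$

Run Algorithm 1 with this $\mathcal C$, with $g$ in place of $\nabla\Phi$, and with $\eta=8q/(an)$. The constants $\gamma,a>0$ are chosen below and do not depend on $\epsilon$.

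**Centering.** Call a matrix a *word* if it is a linear combination, with bounded coefficients, of products of boundedly many factors from $L_0,L_0^{-1},L_1,L_2$. Apply Theorem 4, with $r=n$ and $s=32q$, to the finitely many such products of the original slices, suitably rescaled. By linearity, its conclusions hold for all words, even when their coefficients depend on the data.

For $t=1,2$, put $N_t=L_tL_0^{-1}$, using the modified slices. By part 1 of Lemma 3, $\hat X$ is within $\epsilon^2\sqrt n$ of the original tensor $L$. The choice of $c_t$ therefore gives

$$|\tau(N_t)|\le C\epsilon^2. \tag{8}$$

By (L′) and $L_0^{-1}\succeq I$, the $2\times2$ matrix with entries $\tau_{tt'}=\tau(N_t^\top N_{t'})$ is at least $\nu I$.

**Two trace rules.** Let $X=L+E\in\mathcal C$ with $\|E\|_F\le\epsilon^2\sqrt n$. Write $x\approx y$ when $|x-y|\le C\epsilon|E|_s^2$.

Call $H$ *tame* if $\|H\|\le C$ and $H$ is within $C\epsilon^2\sqrt n$ of a word in Frobenius norm. Products of boundedly many words, slices $E_t$ and copies of $X_0^{-1}$ are tame. A tame matrix is the sum of a multiple of $I$, a centered word and a bounded matrix of Frobenius norm at most $C\epsilon^2\sqrt n$. So Theorem 4 gives, for every word $N$ and tame $H$,

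$$\operatorname{tr}(NE_iHE_j)\approx\tau(N)\operatorname{tr}(E_iHE_j). \tag{9}$$

Call $Y$ *flanked* if it can be written both as $\sum_iE_iH_i$ and as $\sum_iH_i'E_i$, with tame coefficients. For flanked $Y,Y'$ and words $P,P',Q,Q'$, two applications of (9) give

$$\begin{aligned}\langle PYP'^\top,QY'Q'^\top\rangle&=\operatorname{tr}(P^\top Q\,Y'Q'^\top P'Y^\top)\\&\approx\tau(P^\top Q)\operatorname{tr}(Q'^\top P'\,Y^\top Y')\\&\approx\tau(P^\top Q)\,\tau(P'^\top Q')\,\langle Y,Y'\rangle.\end{aligned} \tag{10}$$

**Expanding the commutator.** Put

$$W=X_0^{-1},\qquad B=L_0W=I-E_0W,\qquad Y_t=BE_t=E_t-E_0WE_t.$$

The matrices $Y_t$ are flanked, and $Y_0$ is symmetric. Since $\|B^{-1}\|\le1/\nu$, we have $\|Y_t\|_F\ge\nu\|E_t\|_F$.

The matrix $L_1L_0^{-1}L_2$ is symmetric, and $L_0WL_0=L_0-Y_0$. Therefore $R=R_0+R_1+R_2$, where

$$\begin{aligned}R_0&=N_2Y_0N_1^\top-N_1Y_0N_2^\top,\\R_1&=K-K^\top,\qquad K=N_1Y_2-N_2Y_1,\\R_2&=E_1WE_2-E_2WE_1.\end{aligned}$$

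These parts have degrees $0$, $1$ and $2$ in $E_+=(E_1,E_2)$, and $R_2$ is flanked.

**Slices 1 and 2.** Expand $\langle K,K^\top\rangle$, or $\langle R_i,R_j\rangle$ with $i\ne j$, by (10). Every resulting term contains a factor $\tau(N_t)$. By (8), all these inner products are $\approx0$. Hence

$$\begin{aligned}\sum_{t=1,2}\langle\nabla_t\Phi,E_t\rangle&=\langle R,R_1+2R_2\rangle\\&\ge2\|K\|_F^2-C\epsilon|E|_s^2\\&\ge2\nu^3\|E_+\|_F^2-C\epsilon|E|_s^2.\end{aligned} \tag{11}$$

The last step uses (10) and the lower bound on $(\tau_{tt'})$.

**Slice 0.** The derivative of $R$ with respect to $X_0$, in the direction $E_0$, is

$$\dot R=X_2WE_0WX_1-X_1WE_0WX_2.$$

At $E_+=0$ it equals $\dot R_0=N_2\dot YN_1^\top-N_1\dot YN_2^\top$, where

$$\dot Y=BE_0B^\top=B^2E_0=E_0(B^\top)^2.$$

Thus $\dot Y$ is flanked, and (10) gives

$$\langle R_0,\dot R_0\rangle\approx2(\tau_{11}\tau_{22}-\tau_{12}^2)\langle Y_0,\dot Y\rangle.$$

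The determinant here is at least $\nu^2$. Since $\dot Y=BY_0$ and $W\succeq I$, rule (9) gives

$$\tau(L_0^{-1})\langle Y_0,\dot Y\rangle\approx\operatorname{tr}(L_0^{-1}\dot YY_0)=\operatorname{tr}(WY_0^2)\ge\nu^2\|E_0\|_F^2.$$

As $1\le\tau(L_0^{-1})\le1/\nu$, it follows that $\langle R_0,\dot R_0\rangle\ge2\nu^5\|E_0\|_F^2-C\epsilon|E|_s^2$.

Both $R-R_0$ and $\dot R-\dot R_0$ have Frobenius norm at most $C\|E_+\|_F$. Both $R_0$ and $\dot R$ have Frobenius norm at most $C\|E_0\|_F$. By Young's inequality,

$$\langle\nabla_0\Phi,E_0\rangle=\langle R,\dot R\rangle\ge\nu^5\|E_0\|_F^2-C\|E_+\|_F^2-C\epsilon|E|_s^2. \tag{12}$$

**Convergence.** Choose $\gamma$ small enough that (11) absorbs $\gamma$ times the term $C\|E_+\|_F^2$ in (12). Then, for some $a>0$ depending only on $\nu$,

$$\langle g,E\rangle\ge2a\|E\|_F^2-C\epsilon|E|_s^2,\qquad \|g\|_F\le C\|R\|_F\le C\|E\|_F.$$

Choose $\epsilon$ so that $C\epsilon\le a/4$. For sufficiently small $q/n$, we also have $\|\eta g\|_F^2\le\eta a\|E\|_F^2$. Since $\eta a=8q/n$, the direction $D=\eta g$ satisfies (2).

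The initialization and induction of Appendix B now apply with $r=n$ and with $L$ in place of $\bar L$. Since $q/n$ is bounded below by a constant, undoing the change of slices gives the stated bound. ∎

## References

1. A. Anandkumar, P. Jain, Y. Shi, U. N. Niranjan. Tensor vs matrix methods: robust tensor decomposition under block sparse perturbations. arXiv:1510.04747.
2. A. Bandeira, M. Lewis, D. Mixon. Discrete uncertainty principles and sparse signal processing. arXiv:1504.01014.
3. A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso, E. Moulines. A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.*, 1997.
4. E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.
5. E. Candès, X. Li, M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans. Inform. Theory*, 2015.
6. J.-F. Cardoso, A. Souloumiac. Jacobi angles for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.*, 1996.
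7. V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.
8. G. Dasarathy, P. Shah, B. N. Bhaskar, R. Nowak. Sketching sparse matrices. arXiv:1303.6544.
9. Y. De Castro, T. Espinasse, P. Rochet. Reconstructing undirected graphs from eigenspaces. *JMLR*, 2017.
10. H. Dong, T. Tong, C. Ma, Y. Chi. Fast and provable tensor robust principal component analysis via scaled gradient descent. arXiv:2206.09109.
11. D. Driggs, S. Becker, J. Boyd-Graber. Tensor robust principal component analysis: better recovery with atomic norm regularization. arXiv:1901.10991.
12. B. Flury. Common principal components in $k$ groups. *JASA*, 1984.
13. X. Fu, K. Huang, W.-K. Ma, N. Sidiropoulos, R. Bro. Joint tensor factorization and outlying slab suppression with applications. arXiv:1507.04436.
14. D. Hsu, S. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory*, 2011.
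15. V. Kuleshov, A. Chaganty, P. Liang. Tensor factorization via matrix factorization. arXiv:1501.07320.
16. C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
17. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*, Chapter 5. Cambridge University Press, 2019.
18. P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain. Non-convex robust PCA. *NIPS*, 2014.
19. S. Rey, V. Tenorio, A. Marques. Robust graph filter identification and graph denoising from signal observations. arXiv:2210.08488.
20. V. Strassen. Rank and optimal computation of generic tensors. *Linear Algebra Appl.*, 1983.
21. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
22. D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 1991.
23. X. Yi, D. Park, Y. Chen, C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NIPS*, 2016.
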